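\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ball}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Integral Function Bases of Thick Semi-Algebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integral function bases, introduced by Hemmecke and Weismantel,
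generate a set of lattice points from the values of polynomial maps.
For a polynomially parametrized set $\C=g(\R^d_+)\subseteq\R^n$, these
authors reach every lattice point by integer parameters up to a
correction term of smaller degree, and they ask when this term
vanishes.

We remove the correction term at the price of an arbitrarily small
tolerance, without assuming convexity. If $g$ has rational
coefficients and $\C$ lies in no hyperplane, then for every rational
$\varepsilon>0$ one polynomial map with integer coefficients sends
$\R_+^{d+2n+7}$ onto the open $\varepsilon$-neighborhood of $\C$ and
$\Z_+^{d+2n+7}$ onto the lattice points of this neighborhood. Without
the tolerance this fails, and the original question is undecidable. We
also treat arbitrary semi-algebraic sets over $\Q$ that satisfy an
interior cone condition and whose lattice points do not lie in
finitely many hyperplanes. These points have a polynomial
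parametrization if and only if some polynomial curve with rational
coefficients, contained in no hyperplane, stays at bounded distance
from the set.
\end{abstract}

\section{Introduction}

A large part of linear integer programming rests on one property of
rational polyhedral cones. If the columns of a matrix $B$ form a
Hilbert basis of such a cone, then $\lambda\mapsto B\lambda$ sends the
nonnegative real vectors onto the cone and the nonnegative integer
vectors onto its lattice points. A single substitution thus removes
the constraints from an integer program and from its continuous
relaxation. Generating sets of this kind underlie test sets
\cite{Graver}, totally dual integral systems \cite{GP} and the
Integral Basis Method \cite{HKW}.

Hemmecke and Weismantel \cite{HW} determined how far linear
substitutions can go: a set $S\subseteq\Z^n$ has a finite integral
basis exactly when $\cone(S)$ is a rational polyhedral cone. For other
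sets they proposed to use polynomial maps as generators. Such an
integral function basis always exists if feasibility of the generated
points is kept as a side constraint. As they point out, this
constraint is as hard as the original problem, and one would like
generators all of whose values are feasible. We call such a basis
{\it inner}. For a set $\C=g(\R^d_+)$ with polynomial $g$ the obvious
candidate is $g(\Z^d_+)$, but it misses the lattice points that have
only non-integral parameters. The last theorem of \cite{HW} bounds the
necessary correction by polynomials of degree less than that of $g$,
and the paper closes by asking when the correction is zero.

Related questions have since been studied from several sides. The
lattice points of some non-polyhedral convex cones are finitely
generated up to symmetry \cite{DMXZ}, while those of many others are
not \cite{BDXZ}. In number theory, Vaserstein \cite{Vaserstein}
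parametrized $SL_2(\Z)$ and the solutions of various Diophantine
equations by polynomials, and Frisch \cite{Frisch} did so for the
cofinite subsets of $\Z^n$. In real geometry, Fernando, Gamboa and
Ueno \cite{FGU} determined which convex polyhedra are polynomial
images of Euclidean space, with no condition on lattice points.
Finally, there are existence and counting theorems for lattice points
near curves and hypersurfaces, see for instance \cite{HS,Smith}. We
are not aware of an earlier general result that parametrizes the
lattice points of a narrow curved region.

In Section~\ref{Section: Inner} we give a criterion for such a
parametrization. It applies to semi-algebraic sets over $\Q$ that are
{\it thick}, that is, satisfy the classical interior cone condition.
The $\varepsilon$-neighborhood of any set is thick. Provided that the
lattice points do not lie in finitely many hyperplanes, they are the
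values of finitely many polynomial maps if and only if one rational
polynomial curve that spans $\R^n$ stays at bounded distance from the
set. In that case a single map with $n+3$ parameters suffices, and $n$
parameters are necessary. In Section~\ref{Section: Staircase} we treat
some sets that need not be thick, namely graphs of rounded sums of
rational powers. For example, $\{\lfloor k^{3/2}\rfloor:k\in\Z_+\}$ is
exactly the set of values of an integer polynomial on $\Z_+^5$.

Section~\ref{Section: Exact} contains our main result. If $g$ is
rational and $\C=g(\R^d_+)$ lies in no hyperplane, then every open
neighborhood of $\C$ of rational radius $\varepsilon$ has a
parametrization with both properties of a Hilbert basis: real
parameters give exactly the set, and integer parameters give exactly
its lattice points. The number of parameters depends neither on
$\varepsilon$ nor on the degree of $g$. If $\C$ is itself open and
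thick, no tolerance is needed. In general it is needed, and it is
undecidable whether the correction term of a given $g$ vanishes.

The proofs combine two steps. The first deforms one polynomial curve
into a polynomial system of curves that start at all points of $\R^n$
and are all asymptotic to the given curve. It uses polynomial parts of
expansions at infinity, a device that goes back to Runge \cite{Runge}
and that Elkies \cite{Elkies} applied to lattice points near
$y^2=x^3$. The second step sends infeasible points far out along these
curves. It adapts Putnam's trick \cite{Putnam}, which makes the
unwanted values of a polynomial negative; here they are made feasible
instead. Our results concern existence and the number of parameters.
The degrees are large in general, and we claim no efficient algorithm.

\section{Inner Function Bases}\label{Section: Inner}

We first fix the kind of representation that we are looking for.

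\begin{definition}
A {\bf polynomial family} with $k$ parameters is a set $f(\Z^k_+)$
with $f\in\Z[\lambda_1,\ldots,\lambda_k]^n$. An {\bf inner function
basis} of $S\subseteq\Z^n$ is a collection of sets
$T_i=f_i(\Z^{k_i}_+)\subseteq S$, with polynomial maps $f_i$, such
that every point of $S$ is a finite sum of points of $\bigcup T_i$.
\end{definition}

The maps $f_i$ are integer-valued and hence have rational
coefficients. In all our positive results $S$ is a finite union of
polynomial families. These form an inner function basis in which one
summand always suffices.

Throughout, {\it semi-algebraic} means described by a Boolean
combination of polynomial inequalities with {\it rational}
coefficients. We write $|\cdot|$ for the Euclidean norm, $\Ball(p,r)$
for an open ball, and $\one$ for the all-ones vector.

\begin{definition}
A {\bf curve} is a vector $\gamma\in\Q[t]^n$. It is {\bf spanning} if
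it lies in no affine hyperplane. It {\bf runs near} $X\subseteq\R^n$
if $\dist(\gamma(t),X)$ is bounded for $t\geq 0$.

A set $U\subseteq\R^n$ is {\bf thick} if there is an $r>0$ such that
for every $p\in U$ some vector $e$ with $|e|\leq 1$ satisfies
\begin{equation}\label{cone}
\Ball(p+\theta e,\theta r)\subseteq U\quad\text{for all }
0<\theta\leq 1.
\end{equation}
\end{definition}

If $K$ is bounded and convex and has an interior point, then $X+K$ is
thick for every set $X$. Indeed, if $\Ball(c,\rho)\subseteq K$ and
$p=\xi+b$ with $\xi\in X$ and $b\in K$, we may take $e=\mu(c-b)$ and
$r=\mu\rho$ for a small fixed $\mu>0$. This covers the
$\varepsilon$-neighborhood of $X$. It also covers $X+(-1,0]^n$, whose
lattice points are the rounded points $\lfloor\xi\rfloor$, $\xi\in X$.

\begin{theorem}\label{Curve criterion}
Let $U\subseteq\R^n$ be thick and semi-algebraic, and let
$S=U\cap\Z^n$.
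\begin{itemize}
\item[{\bf (a)}] If a spanning curve runs near $U$, then $S$ is a
polynomial family with $n+3$ parameters. It is not a finite union of
families with fewer than $n$ parameters.
\item[{\bf (b)}] Otherwise every polynomial family contained in $S$
lies in a hyperplane.
\end{itemize}
In particular, if $S$ does not lie in finitely many hyperplanes, then
it is a finite union of polynomial families if and only if a spanning
curve runs near $U$.
\end{theorem}

Let $Z$ be a closed semi-algebraic set. We say that a map
$H:Z\times\R_+\rightarrow\R^n$ {\bf ends in} $U$ if for every compact
$Z_0\subseteq Z$ there is a $t_0$ with $H(z,t)\in U$ for all $z\in Z_0$
and $t\geq t_0$. We use three standard facts.

\begin{itemize}
\item[(F1)] A set defined from semi-algebraic sets by a first-order
formula is semi-algebraic. An unbounded semi-algebraic subset of
$\R_+$ contains a half-line.

\item[(F2)] If $U$ and the graph of $H$ are semi-algebraic and $H$
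ends in $U$, then there is a polynomial $M\geq 1$ with integer
coefficients such that $H(z,t)\in U$ whenever $z\in Z$ and
$t\geq M(z)$. Indeed, the infimum of the admissible $t_0\geq 0$ for
$Z_0=\{z\in Z:|z|\leq\rho\}$ is a nondecreasing semi-algebraic
function of $\rho$. It grows at most polynomially
\cite[Section~2.6]{BCR}, so $M=N(1+|z|^2)^N$ works for large $N$.

\item[(F3)] Given $D\geq 1$, put
$\kappa(t)=(t,t^{D+1},\ldots,t^{(D+1)^{d-1}})$. This substitution
turns distinct monomials of degree at most $D$ into distinct powers of
$t$. Hence, for a polynomial $p\neq 0$ of degree at most $D$, the
leading term in $t$ of $p(y+\kappa(t))$ is $ct^m$, where $c\neq 0$
does not depend on $y$, and $m>0$ unless $p$ is constant. In
particular, if $g$ is a polynomial map of degree at most $D$, then
$g(\kappa(t))$ has the same affine hull as $g(\R^d)$.
\end{itemize}

The following lemma is the main tool of the paper. In this section we
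need it only for $d=1$ and $y=0$, where $\gamma(0,t)=g(t)$ is an
arbitrary spanning curve.

\begin{lemma}\label{Deformation}
Let $g\in\Q[y_1,\ldots,y_d]^n$ have degree at most $D$, assume that
$g(\R^d)$ lies in no hyperplane, and put $\gamma(y,t)=g(y+\kappa(t))$.
Then there are $H_0\in\Q[y,x,t]^n$ and $\tau\in\Q[y,x,t,t^{-1}]$,
where $x=(x_1,\ldots,x_n)$, with the following properties.
\begin{itemize}
\item[{\bf (a)}] $H_0(y,x,0)=x$ and $H_0(y,g(y),t)=\gamma(y,t)$.
\item[{\bf (b)}] For every compact set of pairs $(y,x)$ there is a
constant $\Lambda$ such that, on this set and for all $t\geq 1$,
\[
|\tau-t|\leq\Lambda\qquad\text{and}\qquad
|H_0(y,x,t)-\gamma(y,\tau)|\leq\frac{\Lambda\,|x-g(y)|}{t}.
\]
\end{itemize}
\end{lemma}

\boproof By (F3), no nontrivial linear combination of the components
of $\gamma(0,t)$ is constant. A rational linear change of coordinates
in $\R^n$ does not affect the claim. By Gaussian elimination we may
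therefore assume that these components are monic of degrees
$1\leq m_1<\cdots<m_n$. By (F3) again, $\gamma_i(y,t)$ is monic in $t$
of degree $m_i$.

With new variables $c_1,\ldots,c_n$ put
\[
\tau=t\Bigl(1+\sum_{j=1}^n c_jt^{-m_j}\Bigr),\qquad
\gamma(y,\tau)=P(y,c,t)+N(y,c,t),
\]
where $P$ collects the nonnegative and $N$ the negative powers of $t$.
In $\tau^k$ the monomial $c^\alpha$ comes with the power
$t^{k-\sum\alpha_jm_j}$. It can therefore occur in the constant term
of $\gamma_i(y,\tau)$ only if $\sum\alpha_jm_j=k\leq m_i$. Thus
$c_{i+1},\ldots,c_n$ do not occur there, and $c_i$ occurs only for
$k=m_i$ and $c^\alpha=c_i$. This gives
\[
P_i(y,c,0)=m_ic_i+Q_i(y,c_1,\ldots,c_{i-1})
\]
with rational polynomials $Q_i$. The system $P(y,c,0)=x$ is
triangular, and its unique solution $c=c(y,x)$ is a rational
polynomial map. We substitute it into $\tau$, $P$ and $N$, and we let
$H_0=P$. Then $H_0(y,x,0)=x$.

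For $x=g(y)$ the solution is $c=0$, so that $\tau=t$, $H_0=\gamma$ and
$N=0$. This proves (a). It also shows that the coefficients of
$t^{-1},t^{-2},\ldots$ in $N$ are polynomials in $(y,x)$ that vanish
for $x=g(y)$. On a compact set they are bounded by a constant times
$|x-g(y)|$. Since $\tau-t$ contains no positive power of $t$, part (b)
follows. \eoproof

Next we encode a union of systems of inequalities by one penalty
polynomial. The construction is in the spirit of the elimination of
inequalities by Motzkin \cite{Motzkin} and Pecker \cite{Pecker}.

\begin{lemma}\label{Penalty}
Let $p=(p_{ij})$ be a matrix of variables. There is a nonnegative
polynomial $\pi\in\Z[p,\sigma,s]$ with the following properties.
\begin{itemize}
\item[{\bf (a)}] If every row of $p$ has an entry $\leq 0$, then
$\pi(p,\sigma,s)\geq 1$ for all real $\sigma,s\geq 0$.
\item[{\bf (b)}] If some row of $p$ has only entries $\geq 1$, then
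$\pi(p,\sigma,s)=0$ for some $\sigma,s\geq 0$. If $p$ is integral,
$\sigma$ and $s$ can be chosen integral.
\end{itemize}
\end{lemma}

\boproof For a row $q=(q_1,\ldots,q_l)$ let
\[
\Phi(q,\sigma)=\prod_{\eta\in\{-1,1\}^l}
\Bigl(\sigma-\sum_{j=1}^l\eta_j\sqrt{q_j}\Bigr).
\]
The product is even in each $\sqrt{q_j}$, so $\Phi\in\Z[q,\sigma]$. Put
$\pi=\prod_i(\Phi(p_i,\sigma)+1+s)^2$, where $p_i$ is the $i$-th row.

Assume that some $q_j\leq 0$. Changing the sign of every $\eta_j$ with
$q_j\leq 0$ groups the factors into complex conjugate pairs. Hence
$\Phi(q,\sigma)\geq 0$, which proves (a).

Assume that all $q_j\geq 1$. Then $\rho=\sum\sqrt{q_j}\geq 1$ is a
simple root of $\Phi(q,\cdot)$, and the other roots are at most
$\rho-2$. Hence $\Phi(q,\sigma)\leq-1$ for $\sigma=\rho-1$. If $q$ is
integral, we take instead the integer $\sigma\in[\rho-1,\rho)$, for
which $\Phi(q,\sigma)$ is a negative integer. In both cases
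$s=-1-\Phi(q,\sigma)$ proves (b). \eoproof

\begin{lemma}\label{Absorption}
Let $U\subseteq\R^n$ be semi-algebraic. Assume that $H\in\Q[x,t]^n$
satisfies $H(x,0)=x$ and, as a map on $\R^n\times\R_+$, ends in $U$.
Then $S=U\cap\Z^n$ is a polynomial family with $n+3$ parameters, and
no nonzero polynomial vanishes on $S$.
\end{lemma}

\boproof After replacing $t$ by a positive multiple, $H$ has integer
coefficients. Let $M$ be as in (F2). For an integer $q$, the condition
$q\geq 0$ means $1+q>0$, and $q=0$ means $1+q>0$ and $1-q>0$. So there
is a matrix $p(x)$ of integer polynomials such that a lattice point
$x$ lies in $S$ if and only if some row of $p(x)$ is positive. For
$(v,w,\sigma,s)\in\Z^{n+3}_+$ define
\[
f(v,w,\sigma,s)=H\bigl(x,\,M(x)\,\pi(p(x),\sigma,s)\bigr),\qquad
x=v-w\one .
\]
The value of $\pi$ is a nonnegative integer. If it is $0$, then $f=x$,
and $x\in S$ by Lemma~\ref{Penalty}(a). If it is at least $1$, then
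$f\in S$ by the choice of $M$. By Lemma~\ref{Penalty}(b), every point
of $S$ is a value of $f$.

Let a polynomial $F$ vanish on $S$, and let $x\in\Z^n$. Then
$F(H(x,t))=0$ for all large integers $t$ and hence also for $t=0$.
Thus $F$ vanishes on $\Z^n$, and $F=0$. \eoproof

\begin{lemma}\label{Tube}
Let $U\subseteq\R^n$ be semi-algebraic and let $\gamma$ be a curve
with affine hull $A$. Assume that $\Ball(\gamma(t),r)\subseteq U$ for
some $r>0$ and all large $t$. Then $U\cap A\cap\Z^n$ is empty or a
polynomial family. If $A=\R^n$, the conclusions of
Lemma~\ref{Absorption} hold.
\end{lemma}

\boproof If $A=\R^n$, apply Lemma~\ref{Deformation} with $d=1$ and
$g=\gamma$. By part (b) the map $H(x,t)=H_0(0,x,t)$ ends in $U$, so
Lemma~\ref{Absorption} applies. In general $A$ is a rational affine
subspace. If it is a point or contains no lattice point, there is
nothing to prove. Otherwise an affine map with integer coefficients
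identifies $\R^k$ with $A$ and $\Z^k$ with $A\cap\Z^n$, and we are back
in the first case. \eoproof

\noindent{\bf Proof} of Theorem~\ref{Curve criterion}. Let a spanning
curve $\gamma$ run near $U$, and let $r$ be a rational number as in
the definition of thickness. By (\ref{cone}) with $\theta=1$, each
$\gamma(t)$, $t\geq 0$, is within a fixed distance of the center of a
ball of radius $r$ in $U$. Hence there are finitely many $b\in\Q^n$
such that the sets
\[
\{t\geq 0:\Ball(\gamma(t)+b,r/2)\subseteq U\}
\]
cover $\R_+$. By (F1) one of them contains a half-line, and
Lemma~\ref{Tube} applies to the spanning curve $\gamma+b$. The
components of a polynomial map with fewer than $n$ parameters are
algebraically dependent. So some nonzero polynomial vanishes on any
finite union of such families, and this union cannot be $S$. This
proves (a).

If a family $f(\Z^k_+)\subseteq S$ lies in no hyperplane, then
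$f(\kappa(t))$ is a spanning curve by (F3). It lies in $U$ for all
$t\in\Z_+$ and thus, by (F1), for all large real $t$. This proves (b).
\eoproof

\begin{example}
Let $S=\{(x,y)\in\Z^2_+:|y^2-x^3|\leq x^2\}$. These are the lattice
points in a band of bounded width around the curve $(t^2,t^3)$. As
$\cone(S)$ is not closed, $S$ has no finite integral basis. However,
$S$ is the set of all points
\[
(x,y)=(4t^2+a,\;8t^3+3at+b),\qquad
t=2(1+a+b)\bigl(a^4-(b^2-a^3)^2-s\bigr)^2,
\]
with $(a,b,s)\in\Z^3_+$. Indeed, the parameters with $t=0$ give
exactly the points of $S$. For all others we have $t\geq 2(1+a+b)$,
and so
\[
|y^2-x^3|=|16bt^3-3a^2t^2+6abt+b^2-a^3|\leq 10t^4\leq x^2.
\]
\end{example}

\begin{remark}
For a spanning curve, the proof of Lemma~\ref{Tube} also works with a
shrinking radius $r(t)$, as long as $t\,r(t)\rightarrow\infty$. This
rate cannot be improved in general. For an integer $c\geq 1$, the set
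$\{(x,y):|y-x^2|\leq 3c\}$ contains $\Ball((t,t^2),c/t)$ for large
$t$. Its lattice points do not form one polynomial family, because
$y-x^2$ is bounded but not constant on them.
\end{remark}

Without any thickness assumption, curves still decide whether a
semi-algebraic set can be represented up to a {\it bounded} correction
term.

\begin{theorem}\label{Bounded correction}
For a nonempty semi-algebraic set $X\subseteq\R^n$ the following are
equivalent.
\begin{itemize}
\item[{\bf (a)}] Some finite union $T$ of polynomial families has
finite Hausdorff distance from $X$.
\item[{\bf (b)}] There is such a union with $X\cap\Z^n\subseteq T$.
\item[{\bf (c)}] There are finitely many curves running near $X$ such
that $X$ lies within bounded distance of the union of their affine
hulls.
\end{itemize}
\end{theorem}

\boproof Clearly (b) implies (a). If $T=\bigcup f_i(\Z^{k_i}_+)$ is as
in (a), the curves $f_i(\kappa(t))$ satisfy (c) by (F1) and (F3).

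Now let curves $\gamma_i$ with affine hulls $A_i$ satisfy (c), and let
$S$ be the set of lattice points at distance at most $\sqrt n$ from
$X$. The lattice points within a given distance of a rational affine
subspace lie in finitely many of its rational translates. Hence $S$ is
covered by finitely many subspaces $A_i+b$ with $b\in\Q^n$. Choose an
integer $R\geq\sqrt n$ such that $U=\{x:\dist(x,X)\leq R\}$ contains
all the corresponding balls $\Ball(\gamma_i(t)+b,1)$, $t\geq 0$. By
Lemma~\ref{Tube}, each nonempty set $U\cap(A_i+b)\cap\Z^n$ is a
polynomial family. Their union $T$ satisfies $S\subseteq T\subseteq U$,
and every point of $X$ is within distance $\sqrt n$ of $S$. \eoproof

Let us apply these results to two natural classes of sets. In the
first, the required curves always exist.

\begin{corollary}\label{Polyhedra}
Let $P\subseteq\R^d$ be a rational polyhedron, let
$g\in\Q[y_1,\ldots,y_d]^n$, and let $K\subseteq\R^n$ be bounded, open
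and semi-algebraic. Then $S=(g(P)+K)\cap\Z^n$ is a finite (possibly
empty) union of polynomial families.
\end{corollary}

\boproof We may assume $P\neq\emptyset$. By the Minkowski--Weyl
theorem, $g(P)=h(\Sigma\times\R^m_+)$ for a full-dimensional simplex
$\Sigma\subseteq\R^l$ and a rational polynomial map $h(b,y)$. The
vectors $h(b,y)-h(b,0)$ span a rational subspace $L$, and $S$ lies
within bounded distance of $L$. So $S$ is covered by finitely many
subspaces $A=s+L$ with $s\in S$. It suffices to treat one of them.

Write $s=h(b_0,y_0)+v$ with $v\in K$. Since $K$ is open, we may take
$b_0$, $y_0$ and $v$ rational, with $b_0$ in the interior of $\Sigma$.
In the expansion $h(b_0+b,y)=\sum u_{\beta\alpha}b^\beta y^\alpha$, the
vectors $u_{\beta\alpha}$ with $\alpha\neq 0$ span $L$. For an integer
$q>\deg h$ substitute $b_i=t^{-q^{i-1}}$ and $y_j=t^{q^{l+j-1}}$. The
monomials $b^\beta y^\alpha$ become distinct powers of $t$, and the
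exponent is positive exactly if $\alpha\neq 0$. Hence
\[
h(b_0+b,y)+v=\gamma(t)+O(1/t)
\]
for a curve $\gamma$ with affine hull $h(b_0,0)+v+L=A$. For large $t$
we have $b_0+b\in\Sigma$. If $\Ball(v,2r)\subseteq K$, then
$\Ball(\gamma(t),r)\subseteq g(P)+K$ for large $t$, and
Lemma~\ref{Tube} applies. \eoproof

For a set given by an equation, the criterion turns into an arithmetic
condition. A form is called nonsingular if its gradient has no complex
zero other than the origin.

\begin{corollary}\label{Hypersurfaces}
Let $n\geq 3$ and let $F\in\Z[x_1,\ldots,x_n]$ have degree $D\geq 2$.
Assume that its leading form $F_D$ is nonsingular and has a nontrivial
real zero. Put $X=\{x\in\R^n:F(x)=0\}$ and
$S=\{\lfloor x\rfloor:x\in X\}$.
\begin{itemize}
\item[{\bf (a)}] If $F_D$ has a nontrivial rational zero, then $S$ is
a polynomial family. So is $(X+K)\cap\Z^n$ for every semi-algebraic
$K$ with an interior point.
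\item[{\bf (b)}] Otherwise $S$ is infinite, and every polynomial
family in $S$ is a single point.
\end{itemize}
\end{corollary}

\boproof For (a), choose rational linear coordinates in which the zero
is $(1,0,\ldots,0)$ and the tangent hyperplane of $F_D=0$ at this
point is $x_n=0$. Let $F^h(z,x)=z^DF(x/z)$. By the implicit function
theorem, the equation $F^h(z,1,u,\psi)=0$, with $u\in\R^{n-2}$, defines
an analytic function $\psi(z,u)$ near the origin with rational Taylor
coefficients and $\psi(0,0)=0$. The series $\psi(0,u)$ has no linear
term. It is not zero, since otherwise $x_n$ would divide $F_D$, whereas
a nonsingular form in at least three variables is irreducible. Let
$k\geq 2$ be its order.

Put $u_j(t)=t^{-\omega_j}$, where $\omega_j=\omega_0+(k+1)^{j-1}$ for a
large integer $\omega_0$. Then the monomials of degree $k$ in $u$ have
distinct weights, which are larger than every $\omega_j$ and smaller
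than the weights of all monomials of higher degree. Hence
$\psi(0,u(t))$ has a leading term $ct^{-\nu}$ with $c\neq 0$ and
$\nu>\max\omega_j$. For an integer $N>\nu$ and large $t$, the point
\[
t^N\bigl(1,\;u(t),\;\psi(t^{-N},u(t))\bigr)
\]
lies in $X$. It equals $\gamma(t)+O(1/t)$ for a curve $\gamma$ whose
components have the distinct positive degrees $N$, $N-\omega_j$ and
$N-\nu$. So $\gamma$ is spanning. Back in the original coordinates,
Lemma~\ref{Tube} applies to $X+K$ and $\gamma+v$, where $v$ is a
rational interior point of $K$. The choice $K=(-1,0]^n$ gives $S$.

For (b), the implicit function theorem at a real zero of $F_D$ shows
in the same way that $X$ is unbounded. So $S$ is infinite. A family in
$S$ with more than one point gives, by (F3), a nonconstant curve
$\gamma$ with $F(\gamma(t)+O(1))=0$ for $t\in\Z_+$. The leading
coefficient vector of $\gamma$ is then a nontrivial rational zero of
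$F_D$. \eoproof

Thus the rounded real solutions of $x^5+y^5=z^5$, or of
$x^3+y^3+z^3=33$, are exactly the values of one polynomial map on
$\Z^6_+$. The rounded real solutions of $x^2+y^2=3z^2$ contain no
infinite polynomial family.

\section{Stair-Case Functions}\label{Section: Staircase}

Stair-case functions are suggested in \cite{HW} as further building
blocks besides polynomials. We show that a large class of them can be
replaced by polynomials. This does not follow from
Theorem~\ref{Curve criterion}, since only the function value is
rounded. For instance, the band $x^{5/2}-1<z\leq x^{5/2}$ has width of
order $t^{-3}$ at the point $(t^2,t^5)$. We therefore need a
deformation that makes no error at all in the argument $x$.

\begin{theorem}\label{Staircase}
Let $\A\subseteq\Q^d_+\setminus\Z^d$ be finite, let
$p\in\Q[x_1,\ldots,x_d]^m$, and let
\[
\phi(x)=p(x)+\sum_{\alpha\in\A}u_\alpha x^\alpha,
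\]
where the vectors $u_\alpha\in\Q^m$ span $\R^m$. Then
$\{(x,\lfloor\phi(x)\rfloor):x\in\Z^d_+\}$ is a polynomial family with
$d+m+3$ parameters.
\end{theorem}

\boproof We apply Lemma~\ref{Absorption} to the semi-algebraic set
\[
U=\{(x,z)\in\R^d_+\times\R^m:\phi(x)-z\in[0,1)^m\}.
\]
Choose positive integers $\omega_1,\ldots,\omega_d$ such that the
numbers $w_\alpha=\omega^\intercal\alpha$, $\alpha\in\A$, are distinct
positive integers. Let $N$ be the largest of them. For each $\alpha$
fix an index $i(\alpha)$ with $\alpha_{i(\alpha)}\notin\Z$.

We first choose rational numbers $a_\alpha,b_\alpha\in(0,1)$ with
$a_\alpha+Nb_\alpha=w_\alpha$ such that, for all $k,l\in\Z^\A_+$,
\begin{equation}\label{generic}
\sum_{\beta\in\A}(k_\beta a_\beta+l_\beta b_\beta)\in\{0,1,\ldots,N\}
\quad\Longrightarrow\quad l=Nk.
\end{equation}
If each $b_\alpha$ is close to $w_\alpha/(N+1)$, then so is
$a_\alpha$, and all these numbers lie strictly between $1/(2N+2)$ and
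$1$. Only a fixed finite set of pairs $(k,l)$ can then give a sum of
at most $N$. The sum equals
$\sum k_\beta w_\beta+\sum(l_\beta-Nk_\beta)b_\beta$. Hence
(\ref{generic}) holds as soon as the vector $(b_\beta)$ avoids finitely
many hyperplanes.

With new variables $c_\beta$ define
\[
X_i=x_i+t^{\omega_i}\Bigl(1+\sum_{\beta:\,i(\beta)=i}
\bigl(c_\beta t^{-a_\beta}+t^{-b_\beta}\bigr)\Bigr),
\qquad i=1,\ldots,d.
\]
Apart from $x_i$, all terms of $X_i$ carry a positive power of $t$.
For $\alpha\in\A$ we expand
\[
X^\alpha=t^{w_\alpha}\prod_{i=1}^d\Bigl(1+x_it^{-\omega_i}+
\sum_{\beta:\,i(\beta)=i}\bigl(c_\beta t^{-a_\beta}+t^{-b_\beta}\bigr)
\Bigr)^{\alpha_i}
\]
by the binomial series. For $(x,c)$ in a compact set and large $t$,
the expansion converges absolutely and uniformly. Its terms are
rational multiples of
\[
x^jc^k\,t^{\,w_\alpha-\omega^\intercal j-
\sum(k_\beta a_\beta+l_\beta b_\beta)},\qquad
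j\in\Z^d_+,\quad k,l\in\Z^\A_+ .
\]
By (\ref{generic}), the exponent is zero only if $l=Nk$ and
$w_\alpha=\omega^\intercal j+\sum k_\beta w_\beta$. Consequently the
constant term of $X^\alpha$ is
\[
(N+1)\binom{\alpha_{i(\alpha)}}{N+1}c_\alpha+Q_\alpha ,
\]
where $Q_\alpha$ is a rational polynomial in $x$ and in the $c_\beta$
with $w_\beta<w_\alpha$. The coefficient of $c_\alpha$ is not zero,
because $\alpha_{i(\alpha)}\notin\Z$. So the constant terms of all
$X^\alpha$ can be prescribed by solving a triangular system. The
constant term of $p(X)$ is $p(x)$, and the $u_\alpha$ span $\R^m$.
Hence there are polynomials $c_\beta\in\Q[x,z]$ for which $\phi(X)$
has the constant term $z+\frac12\one$.

With this choice, let $Y$ be the sum of the finitely many terms of
$\phi(X)-\frac12\one$ with a nonnegative power of $t$. Replace $t$ by
$t^q$, where $q$ is a common denominator of all $a_\beta$ and
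$b_\beta$. Then $H=(X,Y)$ is a rational polynomial map with
$H(x,z,0)=(x,z)$. As $t\rightarrow\infty$, we have
$X_i\rightarrow\infty$ and $\phi(X)-Y\rightarrow\frac12\one$, uniformly
for $(x,z)$ in compact sets. Thus $H$ ends in $U$. \eoproof

Taking $d=m=1$ and keeping only the second component, we obtain the
following statement on Piatetski-Shapiro sequences. In contrast to
Putnam's representation, no values of the polynomial have to be
discarded.

\begin{corollary}
For every rational $c>0$ that is not an integer, there is an
$f\in\Z[\lambda_1,\ldots,\lambda_5]$ with
$f(\Z^5_+)=\{\lfloor k^c\rfloor:k\in\Z_+\}$.
\end{corollary}

\section{Exact Parametrizations. Existence and Limits}
\label{Section: Exact}

The maps constructed so far may leave the feasible region at
fractional parameters. A reformulation by such a map keeps the integer
solutions but may lose the continuous relaxation. We now ask for both.

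\begin{definition}
A map $G\in\Z[\lambda_1,\ldots,\lambda_k]^n$ is an {\bf exact
parametrization} of $U\subseteq\R^n$ with $k$ parameters if
\[
G(\R^k_+)=U\qquad\text{and}\qquad G(\Z^k_+)=U\cap\Z^n.
\]
\end{definition}

For every objective function $p$ we then have
\[
\sup_{x\in U\cap\Z^n}p(x)=\sup_{\lambda\in\Z^k_+}p(G(\lambda))
\qquad\text{and}\qquad
\sup_{x\in U}p(x)=\sup_{\lambda\in\R^k_+}p(G(\lambda)).
\]
A given parametrization is in general not exact. What is known about
it is the following.

\begin{theorem}[Hemmecke and Weismantel \cite{HW}]
Let $g\in\Z[y_1,\ldots,y_d]^n$ be nonconstant. There are polynomial
maps $g_l$ and $g_u$ of degree less than $\deg g$ such that each
lattice point $x$ of $g(\R^d_+)$ has the form $x=g(\lambda)+v_x$ with
$\lambda\in\Z^d_+$ and $g_l(\lambda)\leq v_x\leq g_u(\lambda)$.
\end{theorem}

One can always take $v_x=0$ if and only if $g$ is exact. Our main
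theorem achieves this by changing the parametrization.

\begin{theorem}\label{Main}
Let $g\in\Q[y_1,\ldots,y_d]^n$ and assume that $\C=g(\R^d_+)$ lies in
no hyperplane.
\begin{itemize}
\item[{\bf (a)}] For every nonempty open convex semi-algebraic set
$K\subseteq\R^n$, the set $\C+K$ has an exact parametrization with
$d+2n+7$ parameters. In particular this holds for
$\{x:\dist(x,\C)<\varepsilon\}$ with any rational $\varepsilon>0$.
\item[{\bf (b)}] If $\C$ is open and thick, then $\C$ itself has an
exact parametrization with $d+n+4$ parameters.
\end{itemize}
\end{theorem}

By (b), a thick open set has an exact parametrization if and only if
it is the image of an orthant under a rational polynomial map. In (a)
it is part of the claim that $\C+K$ is such an image at all. The
assumption on hyperplanes is necessary for bounded $K$, since a
polynomial that is bounded on an orthant is constant. If the affine
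hull of $\C$ is a proper subspace that contains lattice points, the
theorem can be applied inside that subspace.

For the proof we need a version of Lemma~\ref{Absorption} for real
parameters. The penalty now takes values between $0$ and $1$, so the
whole path $t\mapsto H$ matters. We let the path depend on auxiliary
variables $a$, and we penalize every choice of $a$ and $x$ for which
the path leaves $U$.

\begin{lemma}\label{Exact absorption}
Let $U\subseteq\R^n$ be open and semi-algebraic, and let
\[
H(a,x,t)=x+t\,\frac{R(a,x,t)}{\Delta(a)},\qquad
a\in\R^m_+,\quad x\in\R^n,\quad t\geq 0,
\]
where $R\in\Q[a,x,t]^n$, and $\Delta\in\Q[a]$ is positive on $\R^m_+$.
Assume that
\begin{itemize}
\item[{\bf (i)}] $H$ ends in $U$, and
\item[{\bf (ii)}] for every $x\in U$ there is an $a\in\R^m_+$ with
$H(a,x,t)\in U$ for all $t\geq 0$.
\end{itemize}
Then $U$ has an exact parametrization with $m+n+3$ parameters.
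\end{lemma}

\boproof We may assume that $R$ and $\Delta$ have integer
coefficients. The set
\[
\Omega=\{(a,x)\in\R^m_+\times\R^n:H(a,x,t)\in U\text{ for all }
t\geq 0\}
\]
is semi-algebraic. It is relatively open in $\R^m_+\times\R^n$: by (i)
the condition has to be checked locally only on a compact interval of
values $t$, and $U$ is open. Its union with the complement of
$\R^m_+\times\R^n$ is therefore open. By the finiteness theorem
\cite{Delzell}, an open semi-algebraic set is a finite union of sets
defined by finitely many strict polynomial inequalities, again with
rational coefficients. So there is a matrix $p(a,x)$ of integer
polynomials such that, for $a\geq 0$, we have $(a,x)\in\Omega$ if and
only if some row of $p(a,x)$ is positive.

For $(u,v,w)\in\R^m_+\times\R^n_+\times\R_+$ put
\[
a=\frac{u}{1+w},\qquad x=v-w\one .
\]
Let $N\geq 1$ be an integer that bounds the degrees of $p$, $R$ and
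$\Delta$ in $a$. Then $\tilde p=(1+w)^Np(a,x)$ and
$\tilde\Delta=(1+w)^N\Delta(a)$ are integer polynomials in $(u,v,w)$,
and
\[
\tilde H(u,v,w,t)=H(a,x,t\tilde\Delta)
=x+t\,(1+w)^NR(a,x,t\tilde\Delta)
\]
is a polynomial map with integer coefficients. As $\tilde\Delta$ is
positive and continuous, $\tilde H$ ends in $U$. Choose $M(u,v,w)$ for
$\tilde H$ by (F2) and define
\[
G(u,v,w,\sigma,s)=\tilde H\bigl(u,v,w,\;
M(u,v,w)\,\pi(\tilde p,\sigma,s)\bigr).
\]

Consider arbitrary nonnegative real parameters. If $(a,x)\in\Omega$,
then $G\in U$ whatever the value of $\pi\geq 0$ is. If
$(a,x)\notin\Omega$, then $\pi\geq 1$ by Lemma~\ref{Penalty}(a), and
$G\in U$ by the choice of $M$. Integer parameters clearly give lattice
points.

Conversely, let $x\in U$. By (ii) and the relative openness of
$\Omega$, there is a {\it rational} $a\geq 0$ with $(a,x)\in\Omega$.
Let $1+w$ be a large multiple of the denominators of $a$, and put
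$u=(1+w)a$ and $v=x+w\one$. Then $v\geq 0$, and some row of $\tilde p$
has only entries $\geq 1$. By Lemma~\ref{Penalty}(b) there are
$\sigma,s\geq 0$ with $\pi=0$, and so $G=x$. If $x$ is a lattice
point, all these parameters can be taken integral. \eoproof

\noindent{\bf Proof} of Theorem~\ref{Main}. For part (a) we first
parametrize $K$ by rational functions. The cone
$\hat K=\{(\rho b,\rho):b\in K,\rho>0\}\subseteq\R^{n+1}$ is open,
convex and semi-algebraic. For a rational $e\in\hat K$, the map
$x+te$ satisfies the assumptions of Lemma~\ref{Exact absorption} with
$m=0$. So $\hat K=f(\R^{n+4}_+)$ for an integer polynomial map $f$. The
component $f_{n+1}$ is positive on $\R^{n+4}_+$, and
$\beta=(f_1,\ldots,f_n)/f_{n+1}$ maps $\R^{n+4}_+$ onto $K$.

Now take $\gamma$, $H_0$ and $\tau$ from Lemma~\ref{Deformation}. Note
that $\gamma(y,t)\in\C$ for $y\geq 0$ and $t\geq 0$. For
$a=(y,\mu)\in\R^d_+\times\R^{n+4}_+$ put
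\[
H(a,x,t)=H_0\bigl(y,\,x-\beta(\mu),\,t\bigr)+\beta(\mu).
\]
Since $H(a,x,0)=x$, this map has the form required in
Lemma~\ref{Exact absorption}, with a power of $f_{n+1}$ as $\Delta$.

Let $(a,x)$ range over a compact set. Then
$\Ball(\beta(\mu),r)\subseteq K$ for a fixed $r>0$. For all large $t$,
Lemma~\ref{Deformation}(b) gives $\tau\geq 0$ and
$|H_0-\gamma(y,\tau)|<r$, so that $H\in\C+K$. This is condition (i).
Every $x\in\C+K$ can be written as $x=g(y)+\beta(\mu)$. For this choice
of $a$, Lemma~\ref{Deformation}(a) gives
$H(a,x,t)=\gamma(y,t)+\beta(\mu)\in\C+K$ for all $t\geq 0$. This is
condition (ii), and part (a) follows with $m=d+n+4$.

We turn to part (b). After decreasing $r$, we may assume that $r$ in
(\ref{cone}) is rational and that all vectors $e$ come from one finite
set $E\subseteq\Q^n$. The semi-algebraic sets
\[
Y_e=\{y\in\R^d_+:\Ball(g(y)+\theta e,\theta r)\subseteq\C
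\text{ for all }0<\theta\leq 1\},\qquad e\in E,
\]
then cover $\R^d_+$. Let $D$ bound the degrees of $g$ and of the
polynomials that describe the sets $Y_e$, and use this $D$ in
Lemma~\ref{Deformation}. By (F3), the sign of each of these
polynomials at $y+\kappa(t)$ is eventually a constant that does not
depend on $y$, and this holds uniformly for $y$ in compact sets. Hence
there is a single $e\in E$ such that the map
$(y,t)\mapsto y+\kappa(t)$ on $\R^d_+\times\R_+$ ends in $Y_e$.

For $a=(y,\mu)\in\R^d_+\times\R_+$ put
\[
H(a,x,t)=H_0(y,\,x-\theta e,\,t)+\theta e,\qquad
\theta=\frac{1}{1+\mu}.
\]
Again $H$ has the required form. By the definition of $Y_e$, we have
$H(a,x,t)\in\C$ whenever $\tau=\tau(y,x-\theta e,t)$ satisfies
\begin{equation}\label{inside}
y+\kappa(\tau)\in Y_e\qquad\text{and}\qquad
|H_0(y,x-\theta e,t)-\gamma(y,\tau)|<\theta r.
\end{equation}
On a compact set of pairs $(a,x)$, the number $\theta$ is bounded away
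from zero. So (\ref{inside}) holds there for all large $t$ by
Lemma~\ref{Deformation}(b). This is condition (i).

To verify (ii), fix $x=g(y)\in\C$ and apply Lemma~\ref{Deformation}(b)
to the compact set $\{(y,x-\theta e):0\leq\theta\leq 1\}$. We get
$|\tau-t|\leq\Lambda$, and the distance in (\ref{inside}) is at most
$\Lambda\theta|e|/t$. Hence (\ref{inside}) holds for all $t\geq t_0$,
where $t_0$ {\it does not depend on} $\theta\in(0,1]$. As
$\theta\rightarrow 0$, the path $H(a,x,t)$ converges to $\gamma(y,t)$
uniformly on $[0,t_0]$, by Lemma~\ref{Deformation}(a). The limit is a
compact path in the open set $\C$. So for small $\theta$ we have
$H(a,x,t)\in\C$ for all $t\geq 0$. Part (b) follows from
Lemma~\ref{Exact absorption} with $m=d+1$. \eoproof

It remains to see what happens for an arbitrary polynomial image when
no tolerance is allowed. Then even a finite inner function basis may
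fail to exist, and there is no effective criterion for $v_x=0$.

\begin{theorem}\label{Undecidable}
From any $P\in\Z[z_1,\ldots,z_9]$ one can compute a map
$g\in\Z[y_1,\ldots,y_{12}]^{14}$ such that $\C=g(\R^{12}_+)$ has the
following properties.
\begin{itemize}
\item[{\bf (a)}] If $P$ has no zero in $\Z^9_+$, then $g$ is an exact
parametrization of $\C$.
\item[{\bf (b)}] If $P$ has a zero in $\Z^9_+$, then $\C\cap\Z^{14}$
has no finite inner function basis.
\end{itemize}
Consequently, for a given map $g\in\Z[y_1,\ldots,y_{12}]^{14}$, it is
undecidable whether $g$ is exact, whether $g(\R^{12}_+)$ has an exact
parametrization, and whether its lattice points have a finite inner
function basis.
\end{theorem}

\boproof Put $Q(a,b,z,c)=(c-2)^2+(a^2-2b^2-1)^2+P(z)^2$ and
\[
g(a,b,z,t)=\bigl(1,\;a,\;b,\;z,\;t^2,\;t\,Q(a,b,z,t^2)\bigr).
\]
If $g(a,b,z,t)$ is a lattice point, then $a$, $b$, $z$ and $t^2$ are
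integral. In case (a) the value of $Q$ is then a positive integer. So
$t$ is rational and hence an integer, and $g$ is exact.

Now let $P(z_0)=0$ with $z_0\in\Z^9_+$. Each of the infinitely many
solutions $(a,b)\in\Z^2_+$ of $a^2-2b^2=1$ gives a lattice point
\begin{equation}\label{Pell}
g(a,b,z_0,\sqrt 2)=(1,a,b,z_0,2,0).
\end{equation}
All points of $\C$ have first coordinate $1$. So every representation
by an inner function basis has exactly one summand. It therefore
suffices to show that a rational polynomial map $f=(1,a,b,z,c,h)$ with
$f(\Z^k_+)\subseteq\C$ takes at most one of the values (\ref{Pell}) on
$\Z^k_+$.

The components of $f$ satisfy the polynomial identity $h^2=c\,q^2$,
where $q=Q(a,b,z,c)$. If $q$ is not the zero polynomial, unique
factorization shows that $c$ is the square of a rational polynomial.
Then $c$ does not take the value $2$ on $\Z^k_+$. If $q$ is the zero
polynomial, then $(a-\sqrt2\,b)(a+\sqrt2\,b)=1$, so $a$ and $b$ are
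constant. This proves (b).

By the nine unknowns theorem of Matiyasevich, see \cite{Jones}, no
algorithm decides whether $P$ has a zero in $\Z^9_+$. All three
properties in the last claim hold in case (a) and fail in case (b).
\eoproof

If we take $P=0$ and delete $z$ and the first coordinate, the same
argument gives a set $g(\R^3_+)\subseteq\R^4$ that lies in no
hyperplane and whose lattice points are not a finite union of
polynomial families. So $K$ cannot be replaced by $\{0\}$ in
Theorem~\ref{Main}(a) or in Corollary~\ref{Polyhedra}.

These counterexamples have empty interior. We do not know whether
Theorem~\ref{Main}(b) holds for all open sets $\C$, thick or not. For
use in a pivoting method one would also need to know how small the
degree of an exact parametrization can be.

\end{document}
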